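# When Can Test-Time Contamination Hide a Distribution Shift from a Conformal Test Martingale?

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal test martingale (CTM) ranks each new score against a pool that absorbs earlier test scores. This contamination is known to dilute the evidence for a shift. We ask how far it can go before the test rejects, and show that the answer is decided by the smoothness of the bets.

Consider bets whose $j$th derivative is bounded by $m_j^j$, with $m_j$ nondecreasing. Suppose that $\sum_j 1/m_j=\infty$, the Denjoy–Carleman condition for quasi-analyticity. Then a stream can drift arbitrarily close to any continuous target distribution while every level-$\alpha$ betting strategy rejects with probability at most $\alpha+\varepsilon$, whatever the reference size $n$. This covers linear and polynomial bets and extends to power martingales. If the series converges, one strategy keeps the pool within $o(1)$ of the clean reference until it rejects, on every stream. For linear bets we also find the exact cost of hiding a jump to a disjoint support: $(\sqrt2\,e^{\pi/4}-1+o(1))\,n\approx2.10\,n$ preparatory observations.

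## 1 Introduction

A shift detector that stays silent is usually taken as assurance that a deployed model still sees familiar data. When the detector updates its own baseline from the stream, this reading needs justification, because the baseline may have moved with the data.

To make this precise, let $D_0$ consist of $n$ reference scores drawn i.i.d. from $P$, and let $X_1,X_2,\dots$ be the test scores. The standard CTM ranks $X_t$ within $D_t=D_0\cup\{X_1,\dots,X_t\}$, whose empirical distribution function (ECDF) is $\hat F_t$. Shaer et al. (2026) call the entry of shifted scores into this pool *test-time contamination*. They show empirically that it slows detection, and their conditional CTM avoids it by ranking against $\hat F_0$ alone.

The amount of contamination at time $t$ is $\|\hat F_t-\hat F_0\|_\infty$. Contamination that arrives after the alarm cannot affect detection, so we ask:

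> How large can $\|\hat F_t-\hat F_0\|_\infty$ become *before* a standard CTM rejects? Can contamination hide a gross shift forever?

### Preview of Our Results and Key Contributions

1. **Quasi-analytic bets can be led anywhere** (Theorem 3.1). A stream that never sees $D_0$ can, for example, move from $\mathcal N(0,1)$ to within $\varepsilon$ of $\mathcal N(100,1)$ and stay there. No strategy using such bets has power above $\alpha+\varepsilon$ against it.
2. **The condition is exact** (Theorem 3.3). Every derivative-bounded class that is not quasi-analytic contains a strategy for which undetected contamination vanishes as $n\to\infty$, uniformly over streams and times.
3. **Linear bets have a sharp constant** (Theorem 3.4). For the baseline CTM of Shaer et al., we determine the leading constant in the time needed to hide a complete shift.
4. **Threshold bets repair the problem** (Proposition 3.5). They limit undetected contamination to $O(\sqrt{\ln(2n/\alpha)/n})$ without freezing the pool.

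## 2 Background and Related Work

### 2.1 Conformal Test Martingales

With independent $U_t\sim\mathcal U(0,1)$, the conformal p-values are

$$p_t=\frac1{n+t}\sum_{X\in D_t}\big(\mathbf 1\{X<X_t\}+U_t\mathbf 1\{X=X_t\}\big).$$

They are i.i.d. uniform when all scores are exchangeable (Vovk et al., 2003).

A *bet* is a function $g\ge-1$ on $[0,1]$ with $\int g=0$. Given a class $\mathcal G$ of bets, a *$\mathcal G$-CTM* and its rejection time are

$$S_t=\prod_{s\le t}\big(1+g_s(p_s)\big),\qquad \tau=\inf\{t:S_t\ge1/\alpha\},$$

where $g_s\in\mathcal G$ is chosen measurably from $p_1,\dots,p_{s-1}$. We fix $\alpha\in(0,1)$ throughout. Under the null, Ville's inequality gives $\mathbb P(\tau<\infty)\le\alpha$.

### 2.2 Classes of Bets

*Linear bets* have the form $g(p)=\eta(p-\tfrac12)$ with $|\eta|\le2$. *Power bets* have the form $g(p)=\int\theta p^{\theta-1}\mu(d\theta)-1$, where $\mu$ is a probability measure on $(0,1]$.

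For a sequence $1\le m_1\le m_2\le\cdots$, define

$$\mathcal G_m=\big\{\text{bets }g\in C^\infty[0,1]:\ \|g^{(j)}\|_\infty\le m_j^j\ \text{ for all }j\ge1\big\}.$$

A countable mixture of $\mathcal G_m$-CTMs is again one, because its bet is a wealth-weighted average of the component bets.

The functions satisfying $\|f^{(j)}\|_\infty\le C^{j+1}m_j^j$ for some $C$ form a *quasi-analytic* class if no nonzero member vanishes to infinite order at a point. By the Denjoy–Carleman theorem, this happens exactly when $\sum_j1/m_j=\infty$ (Hörmander, 1983, Theorem 1.3.8). We use that theorem only to name the condition.

### 2.3 Additional Related Work

**Contamination.** The effect was observed by Podkopaev and Ramdas (2022). It motivates the fixed-reference methods of Shaer et al. (2026), Kuang and Xia (2026), and Liu et al. (2026).

For a single change between i.i.d. regimes, Kuang and Xia bound the power of every distribution-free test by that of the best test of $Q^n$ against $P^n$. Bhattacharyya and Ramdas (2026) prove a related impossibility result, and obtain optimal delays when the pre-change sample grows. These limits come from a shortage of clean data. Ours persist for every $n$ and for distributions that are easy to tell apart.

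**Blind spots.** Hallberg Szabadváry (2026a,b) studies shifts that are invisible because they preserve the score distribution. In our results the score distribution changes as much as one likes.

**Poisoning.** Slowly dragging a self-updating detector is the "boiling frog" idea of Rubinstein et al. (2009). Kloft and Laskov (2012) quantify it for centroid detectors, where displacements of order $1/t$ accumulate. We borrow this idea. The additional difficulty is that a CTM accumulates evidence, so making each observation look normal is not enough.

To our knowledge, neither the characterization nor the sharp constant below has appeared before.

## 3 Main Results

Proofs are given in Appendix A.

### 3.1 Hiding an Arbitrary Shift

**Theorem 3.1.** *Let $\mathcal G$ be either $\mathcal G_m$ with $\sum_j1/m_j=\infty$, or the class of power bets. Let $P$ have a continuous, strictly increasing CDF $F$ on $\mathbb R$, and let $G$ be any continuous CDF. For every $n\ge1$ and $\varepsilon>0$, there are a random stream, independent of $D_0$ and $(U_t)$, and a deterministic time $t_1$ such that:*

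*(a) every $\mathcal G$-CTM satisfies $\mathbb P(\tau<\infty)\le\alpha+\varepsilon$;*

*(b) with probability at least $1-\varepsilon$, for all $t\ge t_1$, both $\hat F_t$ and the conditional CDF of $X_{t+1}$ given the past are within $\varepsilon$ of $G$ in supremum norm.*

One stream defeats all strategies, including those designed with knowledge of its law. Taking $G$ far to the right of $F$ makes the undetected contamination as close to $1$ as desired.

The intuition is as follows. The stream perturbs the density of $p_t$ by a $j$th finite difference with step $h\approx1/m_j$. For $j\approx2\ln t$, bets in $\mathcal G_m$ gain almost nothing from this perturbation. It nevertheless moves the ECDF at a chosen point by about $h/t$ per step. The total available movement is therefore comparable to $\sum_t 1/(t\,m_{2\ln t})$, which diverges together with $\sum_j1/m_j$.

### 3.2 Preventing Undetected Contamination

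For $r<t$, define the discrepancy of the intervening p-values by

$$\operatorname{Disc}(r,t)=\sup_{y\in[0,1]}\big|\#\{r<s\le t:p_s\le y\}-(t-r)y\big|.$$

The pool cannot move without creating discrepancy.

**Lemma 3.2.** *For all scores, all $U_s\in(0,1)$, and all $0\le r<T$,*

$$\max_{r<t\le T}\|\hat F_t-\hat F_r\|_\infty\le\frac1{n+r}\max_{r<t\le T}\operatorname{Disc}(r,t).$$

It thus suffices to force the normalized discrepancies to be summable over successive doublings of the pool. This is possible whenever the series in Theorem 3.1 converges.

**Theorem 3.3.** *If $\sum_j1/m_j<\infty$, there are a $\mathcal G_m$-CTM, whose strategy does not depend on $n$, and numbers $\epsilon_n\to0$ such that*

$$\sup_{t<\tau}\|\hat F_t-\hat F_0\|_\infty\le\epsilon_n$$

*for every reference set of size $n$, every stream, and every realization of $(U_t)$.*

This guarantee is pathwise, so it holds even against a stream that sees $D_0$ and the monitor's randomization. Together, the two theorems give a zero–one law for the classes $\mathcal G_m$: the contamination that can be hidden from the best strategy either equals $1$ for every $n$ or tends to $0$.

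### 3.3 The Exact Cost for Linear Bets

Call a linear CTM *no-regret* if there is a function $R(t)=o(t)$, not depending on $n$, such that on every sequence

$$\ln S_t\ge\max_{|\eta|\le1/2}\sum_{s\le t}\ln\big(1+\eta(p_s-\tfrac12)\big)-R(t).$$

The online Newton step used by Shaer et al., without their clipping of small bets, has $R(t)=O(\ln t)$ (Hazan et al., 2007). Put

$$\lambda_*=\sqrt2\,e^{\pi/4}-1\approx2.1018 .$$

**Theorem 3.4.**

*(a) Let $P$ be supported in $[a_0,a_1]$, and let $Q$ be continuous and supported in $[a_2,a_3]$, where $a_1<a_2$. There is a stream, independent of $D_0$, consisting of $T=\lambda_*n+O_{\mathbb P}(\sqrt n)$ preparatory scores followed by i.i.d. draws from $Q$, under which*

$$\mathbb E[p_t\mid p_1,\dots,p_{t-1}]=\tfrac12\quad\text{for all }t.$$

*Hence every linear CTM is a martingale and rejects with probability at most $\alpha$.*

*(b) Fix a no-regret linear CTM and $0\le\lambda<\lambda_*$. For all large $n$, it rejects by time $\lambda_*n$ on every reference set and stream such that $X_t>\max D_0$ for all $t>\lambda n$.*

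After time $T$ in part (a), every fixed-reference p-value $\hat F_0(X_t)$ equals $1$. This is the strongest signal that a conditional CTM can receive. The standard CTM, betting on the same feature, gains nothing from it.

### 3.4 Practical Consideration: Adding Threshold Bets

Mix the constant bets

$$\pm2^{-i}\big(\mathbf 1\{p\le l/k\}-l/k\big),\qquad i,k\ge1,\quad1\le l\le k,$$

with weights $1/\big(2i(i+1)k^2(k+1)\big)$, which sum to one. Betting on thresholds is familiar from sequential Kolmogorov–Smirnov testing (Shekhar and Ramdas, 2023). Lemma 3.2 shows that it also protects a growing pool.

Let $\Delta_t$ be the supremum distance between $\hat F_0$ and the ECDF of $X_1,\dots,X_t$. Then $\|\hat F_t-\hat F_0\|_\infty=\frac t{n+t}\Delta_t$.

**Proposition 3.5.** *There is a universal constant $C$ such that, for this CTM, every path satisfies*

$$\Delta_t\le C\sqrt{\ln(2s/\alpha)/s},\qquad s=\min(t,n),\qquad\text{for all }1\le t<\tau.$$

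Averaging any CTM with this one gives the same protection, with $\alpha/2$ in the bound. The cost is at most $\ln2$ in log-wealth.

## 4 Examples

| Bets | Growth of $m_j$ | Can an arbitrary shift be hidden? |
|---|---|---|
| Linear, including the Simple Jumper (Vovk et al., 2021) | bounded | Yes |
| Polynomials of fixed degree, including Legendre bets (Hallberg Szabadváry, 2026c) | bounded | Yes |
| Centered functions from a ball of a Gaussian-kernel Hilbert space | $O(\sqrt j)$ | Yes |
| Power and simple mixture martingales (Vovk et al., 2003) | $O(j)$ away from $0$ | Yes |
| $\mathcal G_m$ | $j\ln(e+j)$ | Yes |
| $\mathcal G_m$ | $j\ln^{1+c}(e+j)$, $c>0$ | No, for a suitable strategy |
| Thresholds | not smooth | No, for a suitable strategy |

A quadratic bet would expose the particular stream of Theorem 3.4 for large $n$. The second row shows that adding finitely many moments still leaves the test vulnerable. Mixing over restart times does too, since the zero bet belongs to each class.

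## 5 Discussion

Freezing the reference set is one way to prevent contamination from hiding a shift. Our results identify a second way: use bets that are not quasi-analytic.

The hiding streams are worst-case constructions. They are dependent over time, and the stream in Theorem 3.1 knows $P$. That theorem also needs a long horizon. Its proof gives $t_1$ polynomial in $n$ when $m_j=O(j)$, but the exponent can be large. We have not determined whether independent streams obey the same threshold, nor the analogue of $\lambda_*$ for higher polynomial degrees. All results concern a fixed score function, and we report no experiments.

## A Proofs

### A.1 Proof of Theorem 3.1

We treat $\mathcal G_m$ in Steps 1–5 and power bets in Step 6.

**Step 1: a path for finitely many quantiles.** Choose $d\ge1$ with $1/(d+1)\le\varepsilon/4$, and points $x_1<\dots<x_d$ with $G(x_i)=i/(d+1)$. The vectors $(F(x_i))_i$ and $(G(x_i))_i$ are strictly increasing and lie in $(0,1)^d$.

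Join the first vector to the second by moving one coordinate at a time. First lower the coordinates that are too large, in increasing order of $i$. Then raise those that are too small, in decreasing order of $i$. The coordinates remain strictly ordered throughout.

Fix $\rho\in(0,\varepsilon/4]$ such that, along this path, the coordinates stay at least $4\rho$ from each other and from $0$ and $1$. Note that $\rho$ does not depend on $m$.

**Step 2: a finite-difference perturbation.** For $t\ge2$, put

$$q=\lceil\ln t\rceil,\qquad j=2q+1,\qquad L=\Big\lfloor t\min\Big\{\frac1{e\,m_j},\frac\rho{j+1}\Big\}\Big\rfloor .$$

Given an integer $r_0$, take consecutive blocks $B_0,\dots,B_j$ of $L$ integers each, with $B_q$ ending at $r_0$. The *packet at $r_0$* is the vector

$$w_r=\tfrac12(-1)^{q-l}\binom jl\Big/\binom jq\quad(r\in B_l),\qquad w_r=0\ \text{ otherwise}.$$

It extends at most $\rho t/2$ to either side of $r_0$, and it satisfies $|w_r|\le\frac12$ and $\sum_rw_r=0$. The identity $\sum_{l\le q}(-1)^{q-l}\binom jl=\binom{j-1}q$ gives

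$$v_t:=\frac1{t^2}\sum_{r\le r_0}w_r=\frac L{2t^2}\cdot\frac{q+1}{2q+1}\ge\frac L{4t^2}.$$

We claim that $\sum_tv_t=\infty$. The sum of $1/t$ over the times sharing a given $q$ tends to one, and the rounding in $L$ has a summable effect. It therefore suffices that $\sum_q\min\{1/m_{2q+1},1/q\}=\infty$. The sequence $c_q=1/m_{2q+1}$ is nonincreasing and has a divergent sum. By Cauchy condensation, $\sum_i2^ic_{2^i}=\infty$, hence $\sum_i\min\{2^ic_{2^i},1\}=\infty$. A second application of condensation proves the claim.

Now suppose that the packet lies in $\{1,\dots,t\}$. View it as the function $w(p)=w_{\lceil tp\rceil}$, and write $h=L/t$. Up to sign, $\int gw$ equals $1/(2\binom jq)$ times the integral, over an interval of length $h$, of

$$\sum_{l=0}^j(-1)^{j-l}\binom jl\,g(p+lh).$$

This $j$th finite difference is at most $h^j\sup|g^{(j)}|$ in absolute value, where the supremum is over the packet's support. Thus

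$$\Big|\int gw\Big|\le(hm_j)^j\le e^{-j}\le t^{-2}\qquad(g\in\mathcal G_m).\tag{1}$$

**Step 3: the stream.** Let $t_0$ be large. Since $\sum v_t=\infty$, the path from Step 1 can be traversed in finitely many steps after $t_0$. That is, there are deterministic $t_1\geq t_0$, indices $i_t$, and amplitudes $a_t\in[-1,1]$ such that

$$\bar y_{t_0}=(F(x_i))_i,\qquad\bar y_t=\bar y_{t-1}+a_tv_t\,\mathbf e_{i_t}$$

stays on the path and reaches $(G(x_i))_i$ at time $t_1$. Here $\mathbf e_i$ is the $i$th coordinate vector. Set $a_t=0$ for $t>t_1$.

Define

$$y_t^i=\frac1t\#\{s\le t:X_s\le x_i\},\qquad \zeta=\inf\{t\ge t_0:\|y_t-\bar y_t\|_\infty>\rho\}.$$

Draw $X_1,\dots,X_{t_0}$ i.i.d. from $P$. At a time $t>t_0$, the earlier *test* scores cut the line into $t$ open gaps, numbered from the left. Choose gap $r$ with probability $(1+w_r)/t$, and draw $X_t$ from $P$ conditioned on that gap. If $t\le\zeta$, take $w$ to be $a_t$ times the packet at $(t-1)y_{t-1}^{i_t}$. If $t>\zeta$, take $w=0$.

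For $t\le\zeta$, the coordinates of $y_{t-1}$ lie in $[3\rho,1-3\rho]$ and are at least $2\rho$ apart. The packet is therefore supported on ranks in $(\rho t,t]$. It also lies entirely on one side of $(t-1)y_{t-1}^i$ for each $i\ne i_t$.

The construction uses neither $D_0$ nor $(U_t)$, and almost surely there are no ties.

**Step 4: the stream reaches its target.** The first $(t-1)y_{t-1}^i$ gaps lie below $x_i$, and only the next gap can straddle it. Also,

$$y_t^i-y_{t-1}^i=\frac{\mathbf 1\{X_t\le x_i\}-y_{t-1}^i}{t}.$$

Hence, for $t_0<t\le\zeta$,

$$\Big|\mathbb E[y_t^i-y_{t-1}^i\mid\text{past}]-a_tv_t\mathbf 1\{i=i_t\}\Big|\le\frac2{t^2}.$$

Up to time $\zeta$, the error $y_t^i-\bar y_t^i$ is thus the sum of three terms:

- a centered initial error with variance at most $1/t_0$;
- a martingale with total variance at most $\sum_{t>t_0}t^{-2}\le1/t_0$;
- a remainder bounded by $2/t_0$.

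Chebyshev's and Doob's inequalities give $\mathbb P(\zeta<\infty)\to0$ as $t_0\to\infty$.

On $\{\zeta=\infty\}$ and for $t\ge t_1$, monotonicity places the ECDF of $X_1,\dots,X_t$ within $\rho+1/(d+1)\le\varepsilon/2$ of $G$. This ECDF is within $n/t$ of $\hat F_t$. It is also within $1/(t+1)$ of the conditional CDF of $X_{t+1}$, because $w=0$ at that step. This proves (b) for large $t_0$.

**Step 5: no strategy profits.** Choose $\gamma\in(0,1)$ with $\alpha^\gamma<\alpha+\varepsilon$. Fix $t>t_0$ and condition on $D_0$ and on all earlier scores and randomizers. The bet $g=g_t$ and the vector $w$ are then fixed.

Let $r$ be the selected gap and put $p'=(r-1+U_t)/t$. This variable has density $1+w\in[\frac12,\frac32]$. Moreover, $(n+t)p_t=tp'+c$, where $c\in[0,n]$ counts the reference scores below $X_t$. Therefore

$$|p_t-p'|\le n/t,\qquad p_t\ge\frac{p'}{1+n/t}.\tag{2}$$

Let $\kappa=\|g'\|_\infty\le m_1$. Since $\|g''\|_\infty\le m_2^2$, there is an interval of length $\ell=\kappa/(2m_2^2)\le\frac12$ on which $g'$ has constant sign and $|g'|\ge\kappa/2$. Consequently,

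$$\int g^2\ge\frac{\kappa^2}4\cdot\frac{\ell^3}{12}=\frac{\kappa^5}{384\,m_2^6}.\tag{3}$$

Since $g$ has mean zero, its values lie in $[-1,m_1]$. On this interval, Taylor's theorem gives

$$(1+x)^\gamma\le\psi(x):=1+\gamma x-\beta x^2,\qquad\beta=\frac{\gamma(1-\gamma)}{2(1+m_1)^2},$$

and $\psi$ is $1$-Lipschitz there. Combining (1)–(3), the conditional expectation satisfies

$$\begin{aligned}
\mathbb E\big(1+g(p_t)\big)^\gamma&\le\mathbb E\,\psi(g(p'))+\frac{\kappa n}t\\
&\le1+t^{-2}+\frac{\kappa n}t-\frac{\beta\kappa^5}{768\,m_2^6}\ \le\ 1+\delta_t ,
\end{aligned}$$

where $\delta_t=t^{-2}+C(n/t)^{5/4}$. The last inequality follows by maximizing over $\kappa\ge0$, and $C$ depends only on $\gamma,m_1,m_2$.

The null holds through time $t_0$, so $\mathbb E S_{\tau\wedge t_0}^\gamma\le1$ by Jensen's inequality. For $t>t_0$, we have shown that $\mathbb E S_{\tau\wedge t}^\gamma\le(1+\delta_t)\,\mathbb E S_{\tau\wedge(t-1)}^\gamma$. Markov's inequality now yields

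$$\mathbb P(\tau<\infty)\le\alpha^\gamma\exp\Big(\sum_{t>t_0}\delta_t\Big).\tag{4}$$

This is at most $\alpha+\varepsilon$ for large $t_0$, uniformly over strategies, which proves (a).

**Step 6: power bets.** On $[\rho,1]$, every power bet satisfies $|g^{(j)}|\le j!\,\rho^{-j-1}\le(j/\rho^2)^j$. Run Steps 2–4 with $m_j=j/\rho^2$. All packets are supported in $[\rho,1]$, so (1) still holds.

Take $t_0\ge10n$. For a bet with mixing measure $\mu$, now put $\kappa=\int(1-\theta)\,\mu(d\theta)$. By (2) and Bernoulli's inequality, $1+g(p_t)\le f(p')$, where

$$f(p)=\int\big(1+(1-\theta)n/t\big)\,\theta p^{\theta-1}\,\mu(d\theta).$$

By (1) and $1+w\le\frac32$, we have $\mathbb E f(p')\le1+t^{-2}+\frac32\kappa n/t$.

For $p\ge\frac12$, the integrand defining $f$ is at most

$$e^{-(1-\theta)(1-\ln2-0.1)}\le1-(1-\theta)/10.$$

Hence $f(p')\le1-\kappa/10$ with probability at least $\frac14$. For all $x\ge0$ we have $x^\gamma\le1+\gamma(x-1)-\beta(1-x)_+^2$. Therefore

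$$\mathbb E f(p')^\gamma\le1+t^{-2}+\frac{3\kappa n}{2t}-\frac{\beta\kappa^2}{400}\le1+C(n/t)^2 .$$

These errors are summable, so the argument leading to (4) applies again. ∎

### A.2 Proof of Lemma 3.2

Fix $x$ and write $y_s=\hat F_s(x)$. By the definition of $p_s$, we have $X_s\le x$ if and only if $p_s\le y_s$, even in the presence of ties. Thus

$$(n+t)y_t-(n+r)y_r=\#\{r<s\le t:p_s\le y_s\}.$$

Let $t$ maximize $y_t$ over $[r,T]$. If $t>r$, then $y_s\le y_t$ for all $s\in(r,t]$, so the right side is at most $(t-r)y_t+\operatorname{Disc}(r,t)$. Rearranging gives

$$(n+r)(y_t-y_r)\le\operatorname{Disc}(r,t).$$

The same argument at a minimizer bounds the downward movement. Taking the supremum over $x$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Constants in this proof may depend on $\alpha$ and $m$.

**The strategy.** We use a standard function from the theory of Denjoy–Carleman classes,

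$$W(x)=\sum_{j\ge1}\ln_+(2\pi x/m_j),\qquad \ln_+=\max(\ln,0).$$

It is finite because $m_j\to\infty$, and it is nondecreasing. Termwise integration gives $\int_0^\infty W(x)x^{-2}dx=2\pi\sum_j1/m_j$, so

$$\sum_kW(k)/k^2<\infty.\tag{5}$$

Since $m$ is nondecreasing, $W(k)\ge j\ln(2\pi k/m_j)$ for every $j$. Equivalently, $e^{-W(k)}(2\pi k)^j\le m_j^j$. Hence the four bets

$$\pm\eta_{ik}\cos(2\pi kp),\qquad\pm\eta_{ik}\sin(2\pi kp),\qquad\eta_{ik}=2^{-i}e^{-W(k)},$$

belong to $\mathcal G_m$ for all $i,k\ge1$. Let $S$ be the mixture of these constant bets, each with weight $1/\big(4i(i+1)k(k+1)\big)$.

**Fourier sums before rejection.** For large $N$, let $K(N)$ be the largest integer $k\le N^{1/4}$ with $W(k)\le\frac12\ln N$. For each $k\le K(N)$, there is $i\ge1$ such that

$$\tfrac12N^{-1/2}\le\eta_{ik}<N^{-1/2},\qquad 2^i\le2\sqrt N.$$

Let $\chi$ be any of $\pm\cos(2\pi k\,\cdot)$ and $\pm\sin(2\pi k\,\cdot)$. Suppose that $t\le N$ and $t<\tau$. Using $S_t<1/\alpha$ and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain

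$$\eta_{ik}\sum_{s\le t}\chi(p_s)-\eta_{ik}^2t\le\ln\frac{4i(i+1)k(k+1)}\alpha.$$

Hence $\big|\sum_{s\le t}e^{2\pi\mathrm ikp_s}\big|=O(\sqrt N\ln N)$.

**Discrepancy before rejection.** The Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 2.5) states that, for a universal $C$ and every integer $K\ge1$,

$$\operatorname{Disc}(r,t)\le C\Big(\frac{t-r}K+\sum_{k\le K}\frac1k\Big|\sum_{r<s\le t}e^{2\pi\mathrm ikp_s}\Big|\Big).$$

Take $K=K(N)\le N^{1/4}$. For $r<t\le N$ with $t<\tau$, this gives

$$\operatorname{Disc}(r,t)=O\big(N/K(N)+\sqrt N\ln^2N\big)=O\big(N/K(N)\big).$$

**Summing over doublings.** Apply Lemma 3.2 to the period in which the pool grows from $2^{l-1}n$ to $2^ln$ points, truncated at time $\tau-1$. Summing over $l$ gives, for large $n$,

$$\sup_{t<\tau}\|\hat F_t-\hat F_0\|_\infty\le\epsilon_n:=C'\sum_{l\ge1}\frac1{K(2^ln)}.$$

For the finitely many remaining $n$, set $\epsilon_n=1$.

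Since $K$ is nondecreasing, $\epsilon_n\to0$ will follow once we show that $\sum_{l\ge l_0}1/K(2^l)<\infty$ for some $l_0$. We have $1/K=\sum_{k>K}1/(k(k-1))$. Also, $k>K(2^l)$ implies $l\ln2<\max\{4\ln k,2W(k)\}$. Exchanging the order of summation and using (5),

$$\sum_{l\ge l_0}\frac1{K(2^l)}\le\sum_{k\ge2}\frac{\max\{4\ln k,\,2W(k)\}}{k(k-1)\ln2}<\infty.\qquad∎$$

### A.4 Proof of Theorem 3.4

Both parts use the potential

$$\Phi(b,h)=\arctan(h/b)-\tfrac12\ln(b^2+h^2),\qquad b>0,\ h\ge0,$$

whose level sets are logarithmic spirals. Its first derivatives are

$$\partial_b\Phi=-\frac{b+h}{b^2+h^2},\qquad\partial_h\Phi=\frac{b-h}{b^2+h^2},\tag{6}$$

and its second derivatives are $O((b+h)^{-2})$. We write $\Phi_t=\Phi(b_t,h_t)$ for the counts defined in each part.

**(a) The construction.** During the preparatory phase, let $b_t$ count the pool scores at most $a_1$, and let $h_t$ count those above $a_3$. Initially $(b_0,h_0)=(n,0)$. From a state $(b,h)$ with $h<b$, play

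$$X_t=\begin{cases}a_3+2^{-t}&\text{with probability }(b+h)/(2b),\\ a_0-1+2^{-t}&\text{with probability }(b-h)/(2b).\end{cases}$$

The first score has exactly $b$ pool scores below it, and the second has none. The conditional mean of $p_t$ is therefore

$$\frac{(b+h)/2+1/2}{b+h+1}=\frac12 .$$

Let $T$ be the first time at which $b_T=h_T$. After time $T$, draw i.i.d. scores from $Q$. If $r_k$ is the rank of the $k$th such draw among the first $k$, then

$$p_{T+k}=\frac{b_T+r_k-1+U_{T+k}}{2b_T+k}.$$

The rank $r_k$ is uniform on $\{1,\dots,k\}$ and independent of the earlier ranks and of the preparatory phase. The conditional mean is again $\frac12$.

These computations hold in the filtration generated by the coin flips, the ranks $r_k$, and the randomizers, which contains the p-value filtration. Every linear CTM is thus a nonnegative martingale, and Ville's inequality applies.

**The length of the preparatory phase.** By (6), the first-order increment of $\Phi$ has conditional mean zero under the chosen probabilities. Hence

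$$\Phi_{t\wedge T}=-\ln n+M_t+O(1/n),$$

where $M$ is a martingale with increments $O(1/(n+t))$. By Doob's inequality, $\mathbb E\sup_tM_t^2=O(1/n)$.

On $\{T=\infty\}$ we would have $\Phi_t\to-\infty$, so $T$ is finite almost surely. At time $T$,

$$\frac\pi4-\ln\frac{n+T}{\sqrt2}=-\ln n+O_{\mathbb P}(n^{-1/2}),$$

which gives $T=\lambda_*n+O_{\mathbb P}(\sqrt n)$.

**(b) The lower bound.** Suppose that $\tau>\lambda_*n$, and put $Z_t=\sum_{s\le t}(p_s-\frac12)$. For $t<\tau$ and every $\eta\in(0,\frac12]$, the regret bound gives

$$|Z_t|\le\eta t+\frac{R(t)+\ln(1/\alpha)}\eta .$$

Thus $\max_{t\le\lambda_*n}|Z_t|=o(n)$, uniformly over paths.

Now let $b_t$ count the pool scores at most $\max D_0$, and let $h_t=n+t-b_t$. With $(b,h)=(b_{t-1},h_{t-1})$, put $c_t=2(b+h)/(b^2+h^2)$. By (6),

$$\partial_b\Phi=c_t\big(0-\tfrac12\big),\qquad\partial_h\Phi=c_t\Big(\frac b{b+h}-\frac12\Big).$$

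A step that increases $b$ has $p_t\ge0$. A step that increases $h$ has $p_t\ge b/(b+h+1)$. In both cases,

$$\Phi_t-\Phi_{t-1}\le c_t\big(p_t-\tfrac12\big)+O(n^{-2}).$$

We have $c_t=O(1/n)$ and $|c_{t+1}-c_t|=O(n^{-2})$. Summation by parts and the bound on $Z_t$ therefore give $\Phi_t\le-\ln n+o(1)$ for all $t\le\lambda_*n$. In terms of $\varphi_t=\arctan(h_t/b_t)$, this reads

$$\varphi_t+\ln(\cos\varphi_t+\sin\varphi_t)\le\ln(1+t/n)+o(1).$$

The left side is strictly increasing in $\varphi_t\in[0,\pi/2)$, and it equals $\ln(1+\lambda_*)$ at $\pi/4$.

Fix $\lambda'\in(\lambda,\lambda_*)$. For large $n$ and all $t\le\lambda'n$, the angle $\varphi_t$ stays below $\pi/4$ by a fixed margin. So $b_t/(n+t)\ge\frac12+c$ for a constant $c>0$.

For $\lambda n<t\le\lambda'n$, the hypothesis $X_t>\max D_0$ then forces $p_t\ge\frac12+c$. Over these times, $Z_t$ increases by at least $c(\lambda'-\lambda)n-O(1)$. This contradicts $\max_{t\le\lambda_*n}|Z_t|=o(n)$. ∎

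### A.5 Proof of Proposition 3.5

Let $\Lambda_t=\ln(8t^5/\alpha)$. We first show that

$$\operatorname{Disc}(0,t)\le4\sqrt{t\Lambda_t}\qquad(1\le t<\tau).\tag{7}$$

This is trivial if $\Lambda_t>t$. Otherwise, take $k=t$ and choose $i$ so that $\eta=2^{-i}\in[\frac12\sqrt{\Lambda_t/t},\sqrt{\Lambda_t/t})$. Then $1\le i\le t$, so each corresponding component has weight at least $1/(8t^5)$.

As in Appendix A.3, $S_t<1/\alpha$ implies that for every $l\le t$,

$$\big|\#\{s\le t:p_s\le l/t\}-l\big|\le\eta t+\Lambda_t/\eta\le3\sqrt{t\Lambda_t}.$$

Passing from the grid to all thresholds adds at most one, which proves (7).

For $t\le n$, Lemma 3.2 with $r=0$ gives $\frac t{n+t}\Delta_t\le4\sqrt{t\Lambda_t}/n$. Hence $\Delta_t\le8\sqrt{\Lambda_t/t}$.

For $t>n$, use $\operatorname{Disc}(r,t)\le\operatorname{Disc}(0,r)+\operatorname{Disc}(0,t)$ and apply Lemma 3.2 on each doubling of the pool:

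$$\Delta_t\le2\|\hat F_t-\hat F_0\|_\infty\le2\sum_{l\ge1}\frac{8\sqrt{2^ln\,(\Lambda_n+5l\ln2)}}{2^{l-1}n}=O\Big(\sqrt{\Lambda_n/n}\Big).$$

Finally, $\Lambda_s\le5\ln(2s/\alpha)$ for all $s\ge1$, which gives the stated bound. ∎
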